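# The Limits of Shape Preserving and Developable Shannon-Kotel'nikov Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This document considers $M$:$N$ Shannon-Kotel'nikov (S-K) mappings, $M\ne N$, for a Gaussian source and channel. The mappings are smooth, defined on the whole parameter space, and designed for a given SNR. For a constant diagonal metric tensor we find the best slope in every dimension, and the exact optimal distortion at every SNR as the dimension grows. Both agree with Shannon's bound (OPTA) if and only if one dimension is at least twice the other. If each $g_{ii}$ may depend on its own coordinate, both agree with OPTA at every ratio. In particular, a developable 3:2 mapping with geodesic coordinates comes within 0.73 dB of OPTA at high SNR, which answers a question of Floor and Ramstad. Its encoder uses only flat patches of the surface, which may intersect itself. An embedded version also has a bounded gap.

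## I. Introduction

Floor and Ramstad [1, Sec. IV] propose two forms for the metric tensor of an S-K mapping. The first is constant and diagonal, and gives a *shape preserving* mapping. The second is diagonal with $g_{ii}=g_{ii}(z_i)$, and will here be named *separable*. In $\mathbb R^3$ both describe developable surfaces. It is argued in [1] that such surfaces split into sub-mappings and so cannot follow the slope of OPTA. None of the 3:2 mappings studied there follows it. The authors leave open whether geodesic coordinates with a separable metric can give a channel distortion inversely proportional to the fold distance $\Delta$, as the slope $2/3$ requires.

We determine how far the two design criteria can be taken. With $r=N/M\neq1$, the results for smooth mappings defined on the whole parameter space are as follows.

| Metric tensor | Best slope at fixed $M,N$ | Best distortion as the dimension grows |
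|---|---|---|
| constant, $1/2<r<1$ | $1/2$ | Eq. (1), strictly above OPTA |
| constant, $1<r<2$ | $1$ | Eq. (1), strictly above OPTA |
| constant, $r\le1/2$ or $r\ge2$ | $r$ | OPTA |
| separable, any $r$ | $r$ | OPTA |

If $\max(M,N)\ge2\min(M,N)+2$ and self-intersections are allowed, shape preservation costs nothing even at fixed dimension (Theorem 4). Section IV-C answers the question from [1].

Several ingredients come from earlier work. The obstruction below ratio two is classical geometry [4]–[6], and its consequence for confining a smooth sheet is treated in [7]. The volume argument in [2] predicts OPTA for suitably packed shape preserving expansions, without establishing that they exist. Theorem 3 rules out globally smooth ones for $1<r<2$.

In the other direction, Gromov [8, 1.I] uniformly approximates maps of flat $m$-tori by scaled isometric immersions when the target dimension is at least $m(m+1)/2+m+1$. We need only mean square approximation on $\mathbb R^m$, and obtain it in dimension $2m+2$ with a variant of Nash's twist [9].

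Optimal slopes are known for other classes of low delay codes [10]–[12]. The cell codes below are of the familiar quantizer/linear type [13], and lattices and flat tori were used for analog coding in [12], [14]. The contribution here is to determine when such performance is possible with a single smooth mapping that satisfies the metric condition exactly.

## II. Tools from differential geometry and information theory

### A. System model

The source $X\in\mathbb R^M$ is standard Gaussian. The channel output is $Y=f(X)+\mathbf n\in\mathbb R^N$, where $E\|f(X)\|^2\le N$ and $\mathbf n\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. Thus $\mathrm{SNR}=\sigma^{-2}$. A decoder $g$ gives the distortion $D=E\|X-g(Y)\|^2/M$. We always use this exact distortion, anomalous errors included. Throughout,
$$m=\min(M,N),\qquad q=\max(M,N),\qquad p=q-m\ge1 .$$

**Definition 1.** An *S-K mapping* is a $C^\infty$ immersion $S:\mathbb R^m\to\mathbb R^q$. It is the encoder if $M<N$ and the decoder if $M>N$. The other end of the system is an arbitrary Borel map. Let $G=(\partial_iS\cdot\partial_jS)$ be the metric tensor. The mapping is

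i) *shape preserving* if $G$ is constant and diagonal;

ii) *separable* if $G=\operatorname{diag}(g_{11}(z_1),\dots,g_{mm}(z_m))$. □

A separable metric becomes Euclidean in the coordinates $u_i=\int\sqrt{g_{ii}}\,dz_i$. It is therefore flat, and its coordinate curves are geodesics. The definition in [1] asks for an embedded manifold, so we state explicitly which constructions are embeddings.

Let $D^*\le D_{\rm sep}\le D_{\rm sp}$ be the infima of $D$, at given $M$, $N$ and SNR, over all systems, separable mappings and shape preserving mappings respectively. The *slope* of such an infimum is $\lim_{\mathrm{SNR}\to\infty}\log(1/D)/\log\mathrm{SNR}$. The letters $c$ and $C$ denote positive constants depending only on $M$ and $N$.

### B. Known results

**Theorem 1** (Shannon). $D^*\ge D_{\rm OPTA}=(1+\mathrm{SNR})^{-r}$, and $D^*$ for $kM$:$kN$ systems tends to $D_{\rm OPTA}$ as $k\to\infty$.

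*Proof:* See [15]. □

**Theorem 2** (Chern-Kuiper, Hartman). Let $S:\mathbb R^m\to\mathbb R^{m+p}$ be a smooth isometric immersion with $p<m$. In suitable Cartesian coordinates on the two spaces, $S(a,b)=(a,\tilde S(b))$, where $a\in\mathbb R^{m-p}$ and $\tilde S:\mathbb R^p\to\mathbb R^{2p}$.

*Proof:* The index of relative nullity is at least $m-p$ by [4], and the cylinder theorem [5] applies. See also [6, Ch. 7]. □

The following fact about lattices is standard.

**Lemma 1.** For each $m$ there are an invertible $m\times m$ matrix $V$ and a constant $C_0$ such that:

i) for $0\ne k\in\mathbb Z^m$, the product of the components of $Vk$ has modulus at least 1;

ii) every axis-parallel box of volume $C_0$ contains a point of $V\mathbb Z^m$.

*Proof:* Take the ring of integers of a totally real field of degree $m$ under its real embeddings. The product in i) is the norm, a nonzero integer. A diagonal map of determinant one turns any box into a cube and preserves i). The transformed lattice has the same covolume and no nonzero vector shorter than 1. Minkowski's second theorem then bounds its covering radius uniformly. □

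### C. Approximation of a given system

From now on $\mu$ denotes a probability measure on $\mathbb R^m$ with a density.

**Lemma 2.** Let a system have finite distortion $D$. If $M<N$, let $T$ be its encoder and $\mu$ the law of $X$. If $M>N$, let $T$ be its decoder and $\mu$ the law of $Y$. Suppose $T$ is an $L^2(\mu)$ limit of mappings from a class closed under positive scaling. Then the infimum of the distortion over that class is at most $D$.

*Proof:* For $M>N$, keep the encoder and use the triangle inequality.

For $M<N$, multiply the approximants by factors tending to 1 so that the power constraint holds, and pass to a subsequence converging almost everywhere. Projecting the decoder onto a large ball changes $D$ arbitrarily little, so assume $g$ is bounded. Then $E\|x-g(z+\mathbf n)\|^2$ is continuous in $z$ and at most $2\|x\|^2+2\sup\|g\|^2$. Dominated convergence applies. □

## III. New theorems on S-K mappings with a flat metric

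### A. A lower bound for shape preserving mappings

Assume $q<2m$. Define two blocks of sizes $M_i$:$N_i$ by
$$
\begin{array}{lll}
M<N: & (M_1,N_1)=(m-p,\,m-p), & (M_2,N_2)=(p,\,2p),\\
M>N: & (M_1,N_1)=(2p,\,p), & (M_2,N_2)=(m-p,\,m-p).
\end{array}
$$
In both cases the ratios $r_i=N_i/M_i$ satisfy $r_1<r_2$. Set
$$
D_{\rm split}=\min_{\substack{s_1,s_2\ge0\\ N_1s_1+N_2s_2=N\,\mathrm{SNR}}}\ \sum_{i=1}^2\frac{M_i}{M}(1+s_i)^{-r_i}. \tag{1}
$$
This number depends only on $r$ and the SNR.

**Theorem 3.** If $q<2m$, then $D_{\rm sp}\ge D_{\rm split}>D_{\rm OPTA}$ at every positive SNR.

*Proof:* Apply Theorem 2 to $S\circ G^{-1/2}$. After a rotation of $\mathbb R^q$, the last $2p$ components of $S(z)$ depend on $z$ only through a linear map of rank $p$. They therefore depend only on the orthogonal projection of $z$ onto a $p$-dimensional subspace. Rotations of the source and channel spaces do not change the problem. So we may write $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, with the block sizes above, such that:

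- for $M<N$, the input to channel block 2 depends only on $X_2$;
- for $M>N$, the estimate $\hat X_1$ depends only on $Y_1$.

Let $s_i$ be the SNR in channel block $i$, increased if necessary to satisfy the constraint in (1). Let $D_i$ be the distortion per component in source block $i$, and put $\beta_i=(1+s_i)^{-r_i}$.

For $M<N$ we have $I(X_1;\hat X_1)\le I(X_1;Y|X_2)=I(X_1;Y_1|X_2)$. For $M>N$ we have $I(X_1;\hat X_1)\le I(X;Y_1)$. Either quantity is at most $\frac{N_1}2\log(1+s_1)$. Also $I(X;Y)\le\sum_i\frac{N_i}2\log(1+s_i)$. The Gaussian rate-distortion bound gives
$$
D_1\ge\beta_1,\qquad D_1^{M_1}D_2^{M_2}\ge\beta_1^{M_1}\beta_2^{M_2}. \tag{2}
$$

Suppose $\beta_1\ge\beta_2$. Using $x-1\ge\log x$ and (2),
$$
\sum_iM_i(D_i-\beta_i)\ge(\beta_1-\beta_2)M_1\log\frac{D_1}{\beta_1}+\beta_2\sum_iM_i\log\frac{D_i}{\beta_i}\ge0 ,
$$
so $D\ge D_{\rm split}$.

Suppose instead $\beta_1<\beta_2$, which implies $s_1>s_2$. Move power from block 1 to block 2 until the two $\beta_i$ have a common value $\beta$. This happens before $s_1=s_2$, so by concavity $\sum_iN_i\log(1+s_i)$ does not decrease. By (2),
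$$D\ge(D_1^{M_1}D_2^{M_2})^{1/M}\ge\beta\ge D_{\rm split}.$$

Finally, every allocation in (1) satisfies
$$\sum_i\frac{M_i}{M}\beta_i\ \ge\ \prod_i(1+s_i)^{-N_i/M}\ \ge\ D_{\rm OPTA}.$$
Equality throughout requires $\beta_1=\beta_2$ and $s_1=s_2=\mathrm{SNR}$, which is impossible. □

The penalty that [1] computes for mappings built from two sub-mappings thus applies to every shape preserving mapping in this range. At 30 dB SNR, (1) lies about 2.4 dB above OPTA for $r=2/3$ and 8.1 dB above it for $r=3/2$, whatever the dimension. The theorem does not cover mappings with cuts or creases.

### B. Pleated mappings

Theorem 2 needs a complete manifold. A separable metric may instead describe a bounded box, and a box is much more flexible.

Write $\mathbb R^q=\mathbb R^m\oplus\mathbb R^p$, and call the last component of a vector its *height*. Consider an array of vectors $v_j\in\mathbb R^q$, indexed by $j=(j_1,\dots,j_m)$ with $0\le j_i<K_i$.

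**Definition 2.** The array is *triangular* if, for each $i\le m$, the $i$th component of $v_j$ depends only on $j_i,\dots,j_m$. It is *ordered* if the height of $v_j$ is nondecreasing in the lexicographic order with $j_m$ most significant. □

**Proposition 1** (Pleating). Let $(v_j)$ be triangular and $\ell,\epsilon>0$. There are spacings $\tau_i>\ell$ with the following property. Put $u_j=(j_1\tau_1,\dots,j_m\tau_m)$ and $Q_j=u_j+[0,\ell]^m$, and let $B$ be the smallest axis-parallel box containing these cubes. Then there is a smooth isometric immersion $\Phi:B\to\mathbb R^q$ with
$$
\Phi(u)=v_j+\xi_j+(u-u_j)\quad\text{on }Q_j, \tag{3}
$$
where the $\xi_j$ are constant vectors of norm at most $\epsilon$. If the array is ordered, $\Phi$ can be taken to be an embedding.

*Proof:* See the Appendix. □

**Definition 3.** Divide the $i$th axis of $\mathbb R^m$ into $K_i$ intervals, numbered in increasing order. Their products are the *cells*. A *cell map* is a map that on cell $j$ equals
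$$T(z)=v_j+(t_1(z_1),\dots,t_m(z_m),0,\dots,0),$$
where $(v_j)$ is triangular and each $t_i$ is bounded and nondecreasing on each interval. It is *ordered* if $(v_j)$ is. □

**Proposition 2.**

i) Every cell map $T$ is an $L^2(\mu)$ limit of separable mappings.

ii) If $q\ge2m+1$ and all $t_i=0$, then $T$ is also an $L^2(\mu)$ limit of mappings with $G=\alpha^2I$, $\alpha$ constant.

In both cases the mappings can be taken to be embeddings if $T$ is ordered.

*Proof:* i) Shifting the $v_j$ by a common vector, we may assume that the $t_i$ take values in a compact subset of $(0,\ell)$. Take $\Phi$ from Proposition 1, and define $H_i(z_i)=j_i\tau_i+t_i(z_i)$ on interval $j_i$. Each $H_i$ is nondecreasing, and $\|\Phi\circ H-T\|\le\epsilon$ by (3).

Approximate $H_i$ almost everywhere by smooth functions $\varphi_i$ with $\varphi_i'>0$ and with values in the $i$th side of $B$. The mapping
$$S(z)=\Phi(\varphi_1(z_1),\dots,\varphi_m(z_m))$$
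has $G=\operatorname{diag}(\varphi_i'(z_i)^2)$. Since $\Phi$ is fixed, continuous and bounded, $S\to\Phi\circ H$ in $L^2(\mu)$.

ii) Move components $m+1,\dots,2m$ of $\mathbb R^q$ to the front. Apply Proposition 1 in dimension $2m$, with $\ell=\epsilon$ and a single cube along each of the first $m$ axes. The array is still triangular.

In the plane of axes $i$ and $m+i$, consider the graph of a smooth function from the interior of side $m+i$ of $B$ into $[0,\ell]$. Let the function be constant over the gaps between cubes. Over the cubes let it oscillate, giving infinite length at both ends. Parametrize the graph by $z_i\in\mathbb R$ at constant speed $\alpha$. For large $\alpha$ the oscillations can be chosen so that the curve enters each gap when $z_i$ is the corresponding division point. A gap is then crossed in time $O(1/\alpha)$.

Compose $\Phi$ with the product of these $m$ curves. The result has $G=\alpha^2I$ and is bounded independently of $\alpha$. It lies within $C\epsilon$ of $T$ outside a set whose $\mu$-measure tends to zero as $\alpha\to\infty$.

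In both cases the inner map is an embedding, which gives the last assertion. □

*Remark 1.* In i), let $E_i$ be a compact set avoiding the division points, near which $t_i$ is smooth with $t_i'>0$. One may take $\varphi_i=H_i$ near $E_i$. Then $S-T$ is locally constant, and of norm at most $\epsilon$, near $E_1\times\dots\times E_m$.

### C. Shape preservation without loss

Two dimensions above the threshold, the triangular structure is not needed.

**Theorem 4.** If $q\ge2m+2$, every $T\in L^2(\mu;\mathbb R^q)$ is an $L^2(\mu)$ limit of smooth immersions with $G=\alpha^2I$, $\alpha$ constant. Consequently $D_{\rm sp}=D^*$ at every SNR.

*Proof:* By density of continuous functions and Vitali's covering theorem, we may assume that $T$ takes the values $v_1,\dots,v_K$ on $K$ disjoint closed balls and the value $v_0=0$ elsewhere.

Apply Proposition 1 in dimension $2m+1$, with $\ell=\epsilon$, one cube along each of the first $2m$ axes and $K+1$ cubes along the last. Every such array is triangular. Center the first $2m$ axes, identify them with $\mathbb C^m$, and put $a_0=\epsilon/2$. We obtain an isometric immersion $\Phi$ of a box containing
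$$\{(\zeta,t):\ |\zeta_k|\le a_0,\ 0\le t\le K\tau\},$$
with $\|\Phi(\zeta,j\tau)-v_j\|\le C\epsilon$.

It suffices to map $\mathbb R^m$ into this set with metric $\alpha^2I$, so that $t=0$ outside the balls and $t=j\tau$ on ball $j$, except in an arbitrarily thin outer shell.

Outside the balls take $\zeta_k=a_0e^{\mathrm i\alpha z_k/a_0}$ and $t=0$. In a ball with center $o$ and radius $\rho_1$, put $\rho=\|z-o\|$ and
$$
\zeta_k=a(\rho)\exp\!\Big(\mathrm i\alpha\Big[\frac{z_k-o_k}{a(\rho)}+\frac{o_k}{a_0}\Big]\Big),\qquad t=t(\rho).
$$
Write $w=\rho a'/a$. Since $\sum_k(z_k-o_k)\,dz_k=\rho\,d\rho$, the induced metric is
$$
\alpha^2\|dz\|^2+\Big(t'^2+\frac{ma^2w^2}{\rho^2}-\alpha^2w(2-w)\Big)d\rho^2. \tag{4}
$$
Let $0\le\chi\le1$ be a nonzero smooth function of $\rho$ supported inside the shell. For $\kappa\in[0,1]$ set
$$
w=\kappa^2\chi^2,\qquad a(\rho)=a_0\exp\Big(-\int_\rho^{\rho_1}\frac{w(s)}{s}\,ds\Big),
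$$
$$
t(\rho)=\int_\rho^{\rho_1}\kappa\chi\sqrt{\alpha^2(2-w)-ma^2w/s^2}\;ds .
$$
For large $\alpha$ the radicand is at least $\alpha^2/2$, uniformly in $\kappa$. Hence $t$ is smooth and the bracket in (4) vanishes. Both $a$ and $t$ are constant inside the shell, and the map agrees with the exterior formula near the boundary of the ball.

The inner value of $t$ is continuous in $\kappa$. It is zero for $\kappa=0$ and at least $(\alpha/\sqrt2)\int\chi$ for $\kappa=1$. With one large $\alpha$ for all balls, it can therefore be made equal to $j\tau$ in ball $j$. This proves the approximation, and Lemma 2 gives $D_{\rm sp}=D^*$. □

We do not determine whether $D_{\rm sp}=D^*$ for $q=2m$ or $q=2m+1$. Theorems 5 and 6 do include these cases.

### D. The limit of large dimension

**Theorem 5.** Fix $M\ne N$ and the SNR. For $kM$:$kN$ systems, as $k\to\infty$,
$$
D_{\rm sep}\to D_{\rm OPTA},\qquad
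D_{\rm sp}\to\begin{cases}D_{\rm split},&1/2<r<2,\\ D_{\rm OPTA},&\text{otherwise.}\end{cases}
$$
The same limits hold if only embeddings are allowed.

*Proof:* The lower bounds are Theorems 1 and 3. For the upper bounds, first consider any sequence of dimensions $m,q\to\infty$ whose bandwidth ratio tends to $r$.

By Theorem 1, fix a system of ratio $r$ with distortion at most $D_{\rm OPTA}+\epsilon$. Let $T_0:\mathbb R^{m_0}\to\mathbb R^{q_0}$ be its encoder if $r>1$ and its decoder if $r<1$. Apply $b=\lfloor(1-\epsilon)m/m_0\rfloor$ copies of $T_0$ to consecutive blocks of $m_0$ input variables. Arrange their outputs into a map $T:\mathbb R^m\to\mathbb R^q$ as follows.

- For $l=2,\dots,b$, put $m_0$ outputs of copy $l$ in positions $(l-2)m_0+1,\dots,(l-1)m_0$.
- Put zero in positions $(b-1)m_0+1,\dots,m$ and in position $q$.
- Put the other outputs in positions between $m+1$ and $q-1$, and zero in any position left over.

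There is room for this in large dimension. The second step reserves $(\epsilon+o(1))m$ positions, while $q-bq_0=(\epsilon+o(1))q$ and $\lim q/m>1$.

Estimate the unused source components by zero, and send zero on the unused channels. The resulting system satisfies the power constraint and has distortion at most $D_{\rm OPTA}+2\epsilon+o(1)$.

For $i\le m$, component $i$ of $T$ depends only on $z_i,\dots,z_m$, and the height of $T$ is zero. Approximate each component by a step function of its own variables, on a common product grid. This shows that $T$ is an $L^2(\mu)$ limit of ordered cell maps with $t_i=0$. By Proposition 2 and Lemma 2, separable embeddings approach OPTA. So do shape preserving embeddings when $q\ge2m+1$.

If $q=2m$, split off one linear 1:1 system. The remaining dimensions satisfy $q-1=2(m-1)+1$, and a single component does not affect the limit.

If $q<2m$, use the two blocks in (1) with positive, nearly optimal $s_i$. A linear mapping is optimal for the block of ratio one, and the other block has just been treated. Their product is a shape preserving embedding. □

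The constructions for Theorems 4 and 5 give no useful bounds on gain or curvature, and need not be in the weak noise regime of [1].

## IV. New results on mapping construction in fixed dimension

### A. Shape preserving mappings

**Theorem 6.** The slope of $D_{\rm sp}$ is $1$ if $1<r<2$, it is $1/2$ if $1/2<r<1$, and it is $r$ if $q\ge2m$.

For example, a product of two curves has slope at most $1/3$ as a 5:2 mapping [1], whereas shape preserving mappings reach $2/5$. The construction combines periodic curves with a few linear forms that identify the periods.

**Proposition 3.** Let $q\ge2m$ and let $1/\delta$ be a large even integer. There are $L\asymp\delta^{1-q/m}$ and a smooth isometric immersion $F:\mathbb R^m\to\mathbb R^q$ such that:

i) $\|F(u)-F(u')\|\ge c\min(\delta,\|u-u'\|)$ whenever $\|u-u'\|\le cL$;

ii) every point of $[0,1]^q$ is within $C\delta$ of some $F(u)$ with $\|u\|\le CL$;

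iii) $\|F(u)\|\le C(1+\|u\|/L)$, and the second derivatives of $F$ are bounded by $C/\delta$.

*Proof:* Write $q=dm+l$ with $d\ge2$ and $0\le l<m$. Take a Hamiltonian cycle of the grid $\{\delta,2\delta,\dots,1\}^d$, and round each corner within distance $\delta/4$ by a scaled copy of one fixed arc. This gives a smooth unit speed curve $\gamma$ of period $\Lambda\asymp\delta^{1-d}$. It passes within $C\delta$ of every point of $[0,1]^d$, has $\|\gamma''\|\le C/\delta$, and satisfies
$$\|\gamma(a)-\gamma(b)\|\ge c\min\{\delta,\operatorname{dist}(a-b,\Lambda\mathbb Z)\}.$$
Let $A$ consist of the first $l$ rows of the matrix $V$ in Lemma 1. Put $K=\delta^{-l/m}$, $L=\Lambda K$, and
$$F_0(u)=\big(\gamma(u_1),\dots,\gamma(u_m),\,Au/L\big).$$
The metric $G_0=I+A^TA/L^2$ is constant and tends to $I$ as $\delta\to0$. We take $F=F_0\circ G_0^{-1/2}$, so it suffices to check i)–iii) for $F_0$. Property iii) is immediate.

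For i), suppose $\|u-u'\|\le c_1L$ and $\eta=\|F_0(u)-F_0(u')\|\le c_1\delta$, with $c_1$ small. The curves give $u-u'=\Lambda k+e$ with $k\in\mathbb Z^m$ and $\|e\|\le C\eta$. Hence $\|k\|\le Cc_1K$. The last block gives $\|Ak\|\le Cc_1\delta K$. The product of the components of $Vk$ thus has modulus at most
$$(Cc_1)^m\delta^lK^m=(Cc_1)^m<1 .$$
Therefore $k=0$ and $\|u-u'\|\le C\eta$.

For ii), write the target as $(y_1,\dots,y_m,y')$ with $y_i\in[0,1]^d$. Choose $a_i\in[0,\Lambda)$ with $\|\gamma(a_i)-y_i\|\le C\delta$. Consider the box centered at $(Ky'-Aa/\Lambda,\,0)$ whose first $l$ sides have length $C\delta K$ and whose other sides have length $CK$. Its volume is $C^m$, so for large $C$ it contains a point $Vk$. Then $u=a+\Lambda k$ has the required properties. □

*Proof of Theorem 6:* Let $q\ge2m$ and $R=\log(1/\sigma)$. Below, events of probability $O(e^{-cR^2})$ contribute less than any power of $\sigma$ to the distortion.

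*Expansion.* Take $\delta\asymp\sigma R$ and $S(x)=aF(cLx/(2R))$, with $c$ as in i). By iii), a small constant $a$ satisfies the power constraint. Decode to the nearest point of $S$ with $\|x\|\le R$. If $\|X\|\le R$ and $2\|\mathbf n\|<ac\delta$, then i) bounds the error by $CR\|\mathbf n\|/L$. Therefore
$$D\le CR^2\sigma^2/L^2\le C(\sigma R)^{2r}.$$

*Reduction.* Take $\delta\asymp(\sigma R)^r$ and $S(z)=2R\,F(CLz)-(R,\dots,R)$, with $C$ as in ii). Encode to the nearest point of $S$ with $\|z\|\le1$. For $X\in[-R,R]^M$ the approximation error is at most $CR\delta$. The Lipschitz constant of $S$ is $O(RL)$, and $RL\sigma\asymp\delta$. Therefore
$$D\le CR^2\delta^2\le CR^2(\sigma R)^{2r}.$$

With Theorem 1 this gives slope $r$. If $q<2m$, Theorem 3 bounds the slope by $r_1$. The product of a linear mapping and a mapping of dimension ratio two attains it. □

In both constructions, the curvature times the root mean square displacement caused by the noise is $O(1/R)$. These mappings are therefore in the weak noise regime at high SNR.

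### B. Separable mappings

**Theorem 7.** For all $M\ne N$, separable embeddings attain the slope $r$. For $M>N$ they attain $D=O(\mathrm{SNR}^{-r})$, that is, a bounded gap to OPTA.

*Proof:* For an integer $k$, let $K=k^p$ and $W=k^m$, so that $K^m=W^p$. Divide $[0,1)^m$ into $K^m$ equal cells and $[0,1]^p$ into $W^p$ equal cubes. Match the cells with the centers $y_j$ of the cubes, taking both in lexicographic order. On cell $j$ define
$$T_0(z)=(\{Kz_1\},\dots,\{Kz_m\},\,y_j),$$
where braces denote fractional parts. Extend $T_0$ by keeping it constant in each variable beyond $[0,1)$. This is an ordered cell map. By Proposition 2 and Lemma 2, it suffices to obtain the stated distortions with ordered cell maps.

*Expansion.* Take $W\asymp1/(\sigma R)$ with $R=\log(1/\sigma)$, and transmit $T_0(z)$ with $z_i=(x_i+R)/(2R)$. Except with probability $O(e^{-cR^2})$, the point $z$ lies in $[0,1)^m$ and rounding the last $p$ outputs identifies its cell. The first $m$ outputs then locate $z$ within that cell. This gives
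$$D\le CR^2\sigma^2/K^2\le C(\sigma R)^{2r}.$$

*Reduction.* Take $k^q\asymp1/\sigma$, so that $K\sigma\asymp1/W$. Let $\psi(x)=1/(1+e^{-x})$ act on each component. The encoder clips each $x_i$ at $\pm\frac12\log W$ and forms $y=\psi(x)$. It sends the $z\in[0,1)^m$ for which $T_0(z)$ equals $y$ in the first $m$ components and is nearest to $y$ in the others. The decoder is $\psi^{-1}\circ T_0$ clipped at $\pm\log W$, which is again an ordered cell map.

Each $y_i$ is at distance at least $W^{-1/2}/2$ from $\{0,1\}$. Within half its distance from $\{0,1\}$, the derivative of $\psi^{-1}$ is at most $Ce^{|x_i|}$. Suppose the source is not clipped. Then, outside a noise event of probability $O(e^{-cW})$, the error in component $i$ is at most
$$Ce^{|x_i|}(K\|\mathbf n\|+1/W).$$
Source clipping and that noise event contribute less than any power of $1/W$. Since $Ee^{2|X_i|}<\infty$, we get $D=O(W^{-2})=O(\sigma^{2r})$. □

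### C. An example of a 3:2 mapping

In [1] the performance of a 3:2 mapping is described by its approximation distortion and its weak channel distortion,
$$
\bar\varepsilon_a^2=\tfrac13E\|X-S(Z)\|^2,\qquad
\bar\varepsilon_{ch}^2=\tfrac{\sigma^2}{3}E\big[g_{11}(Z)+g_{22}(Z)\big],\qquad Z=f(X).
$$
The question is whether a separable metric allows $\bar\varepsilon_a^2$ of order $\Delta^2$ together with $\bar\varepsilon_{ch}^2$ of order $\sigma^2/\Delta$. By Remark 1, the embedded surface in Theorem 7 already has $\bar\varepsilon_a^2=O(\Delta^2)$ and $\bar\varepsilon_{ch}^2=O(\sigma^2/\Delta)$, with $\Delta=1/W=K^{-2}$. If self-intersections are allowed, the patches can be equally spaced and the gap made small.

**Theorem 8.** There are separable 3:2 mappings, hence developable and with geodesic coordinates, such that
$$
D=\big((\pi^2/6)^{1/3}+o(1)\big)\,\mathrm{SNR}^{-2/3}\qquad(\mathrm{SNR}\to\infty).
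$$
The gap to OPTA tends to $\frac{10}{3}\log_{10}(\pi^2/6)\approx0.72$ dB. Near every transmitted point the mapping is affine with $G=\alpha^2I$. With $\Delta$ the distance between the parallel patches used by the encoder,
$$
\bar\varepsilon_a^2\sim\frac{\Delta^2}{36},\qquad \bar\varepsilon_{ch}^2\sim\frac{2\sqrt2\,\pi\sigma^2}{3\Delta}.
$$

*Proof:* Set
$$
K=\Big\lceil\Big(\frac{\pi^2}{6\sigma^2}\Big)^{1/6}\Big\rceil,\quad w=\frac{\sqrt2\,\pi}{K},\quad\Delta=\frac wK,\quad\eta=K^{-3/2},\quad\ell=w+2\eta .
$$

**Encoder:** Put $b_i=\lfloor x_i/w\rfloor$ and $k=\lfloor x_3/\Delta\rfloor-Kb_3\in\{0,\dots,K-1\}$. Replace $x$ by $0$ unless $b_1^2+b_3^2\le K^4$ and $|b_2|\le K^2$. Label the points of $\mathbb Z^2$ by $0,1,-1,2,-2,\dots$ in order of increasing norm. Let $j_1$ be the label of $(b_1,b_3)$, and let $j_2=Kb_2+k$. Transmit
$$z_i=(j_i\ell+\eta+x_i-b_iw)/\alpha,\qquad i=1,2 .$$

**Decoder:** The pairs $(j_1,j_2)$ fill a rectangle of integers and determine $(b_1,b_2,b_3,k)$. On the cell $j_i\ell\le\alpha z_i<(j_i+1)\ell$ let
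$$
T_i(z)=b_iw+\alpha z_i-j_i\ell-\eta\quad(i=1,2),\qquad T_3(z)=b_3w+(k+\tfrac12)\Delta .
$$
Extend $T$ by keeping it constant in each variable beyond the rectangle. Since $b_2$ depends only on $j_2$, this is a cell map.

**Channel power:** Counting lattice points in a disc gives
$$|j_1|=\tfrac\pi2(b_1^2+b_3^2)+O(1+|b_1|+|b_3|).$$
Hence, in mean square,
$$
\frac{\alpha|Z_1|}{K}\to\frac{X_1^2+X_3^2}{2\sqrt2},\qquad\frac{\alpha Z_2}{K}\to X_2 .
$$
Both limits have second moment one. The power constraint is therefore met with $\alpha\sim K$.

**Distortion:** The noise $\alpha\mathbf n$ has standard deviation of order $K^{-2}$, so it crosses the guard of width $\eta$ with probability $O(e^{-cK})$. The source is replaced by $0$ with probability $O(e^{-cK^2})$. Since $\|T\|=O(K)$, both events contribute negligibly. Otherwise the first two errors are $\alpha n_1$ and $\alpha n_2$, and the third is that of a uniform quantizer with step $\Delta$. Thus
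$$3D\sim\Delta^2/12+2K^2\sigma^2 .$$
By the choice of $K$, $\Delta^2/12\sim K^2\sigma^2\sim(\pi^2/6)^{1/3}\sigma^{4/3}$.

**Smooth surface:** Let $\mu$ be the law of $Y$. Proposition 2 i) gives a separable $S$ with $\|S-T\|_{L^2(\mu)}=o(\Delta)$, which leaves the asymptotic distortion unchanged. Apply Remark 1 to the closures of the sets of transmitted values, with $\epsilon=o(\Delta)$. This gives the statements about $G$ and $\bar\varepsilon_a^2$. It also gives $\bar\varepsilon_{ch}^2=2\alpha^2\sigma^2/3$, and $\alpha^2\sim K^2=\sqrt2\,\pi/\Delta$. □

The encoder here does not project onto the whole surface. The pleats lie over thin strips of the channel plane, where the $g_{ii}$ are very large and no signal is transmitted. Noise that reaches these strips is included in $D$. Some variation of the metric is necessary, since a constant metric limits the slope to $1/2$ by Theorem 6. We do not claim that 0.72 dB is the smallest possible gap.

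## Appendix: Proof of Proposition 1

**Pleats.** Let $\nu\in\mathbb R^m$ be a unit vector, and let $a<b$, $\lambda\in\mathbb R$ and $0\ne h\in\mathbb R^p$ satisfy
$$
(b-a-\lambda)^2+\|h\|^2<(b-a)^2. \tag{5}
$$
There is a smooth unit speed curve $\gamma$ in the plane of $\nu$ and $h$ with
$$\gamma(s)=s\nu\quad(s\le a),\qquad\gamma(s)=(s-\lambda)\nu+h\quad(s\ge b),$$
whose $h$-component increases strictly on $[a,b]$. Indeed, by (5) the chord joining the two rays is shorter than $b-a$. Round its corners, and then add a bump in the direction $\nu$, increasing its amplitude until the length is $b-a$.

The *pleat* $P(u)=\gamma(\nu\cdot u)-(\nu\cdot u)\nu$ vanishes before its *slab* $\{a\le\nu\cdot u\le b\}$. After the slab it equals the *displacement* $-\lambda\nu+h$.

A *pleated map* on a convex set is a finite sum
$$\Phi(u)=u+\text{const}+\textstyle\sum_lP_l(u)$$
whose slabs are pairwise disjoint within that set. Such a map is an isometric immersion. Outside the slabs it is locally a translation. Within a slab, its derivative fixes the vectors of $\mathbb R^m$ orthogonal to $\nu$, and sends $\nu$ to the unit vector $\gamma'$, which is orthogonal to them.

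**The inductive statement.** In the ordered case, first perturb the heights slightly so that they increase strictly. We fix $p$ and use induction on $m$.

We treat any finite collection of triangular arrays of the same size at once, with common spacings. Let $B'$ be the product of the first $m-1$ sides of $B$. For each array we construct a pleated map on the whole strip $B'\times\mathbb R$ such that:

a) Eq. (3) holds, with $\xi_j\in\mathbb R^m$;

b) every normal has $\nu_m>0$ and the slabs miss all cubes, with the first cube before all slabs and the last cube after them;

c) if the heights increase strictly, every $h$ has positive height.

For $m=0$ there is one point and no pleat. Assume the statement in dimension $m-1$.

**One layer.** Fix $j_m=k$. By triangularity, the $m$th component of $v_j$ is constant in this layer. Deleting it leaves a triangular array in $\mathbb R^{m-1}\oplus\mathbb R^p$. Apply the induction hypothesis, with error $\epsilon/2$, to all layers of all arrays. This fixes $\tau_1,\dots,\tau_{m-1}$ and $B'$.

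Write $u=(u',u_m)$, and let $e_i$ be the coordinate vectors. For a small $\theta>0$, replace each slab by its preimage under the shear
$$u\mapsto u'+\theta u_me_{m-1}.$$
(For $m=1$ there are no slabs to replace.) The shear maps $B'\times\mathbb R$ into the strip of the induction hypothesis, so the new slabs are disjoint in $B'\times\mathbb R$. The new normal is proportional to $(\nu,\theta\nu_{m-1})$ and has positive last component.

Keep $\lambda$ and $h$. For small $\theta$, the strict inequality (5) still holds, and each cube, extended by $0\le u_m\le\ell$, stays on the same side of every slab. The displacements change only within $\mathbb R^m$, and by at most $\epsilon/2$ in total.

Restore the deleted component in the constant term. We obtain a pleated map $\Phi_k$ on $B'\times\mathbb R$ that satisfies a)–c) for layer $k$ placed at $0\le u_m\le\ell$.

Since $B'$ is bounded and $\nu_m>0$, each slab meets the strip in a bounded set. So there are $H>\ell$ and constant vectors $c_k^\pm$ with
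$$\Phi_k(u)=u+c_k^-\quad(u_m\le-H),\qquad\Phi_k(u)=u+c_k^+\quad(u_m\ge H).$$

**Joining the layers.** For a large $\tau=\tau_m$, put $\Phi(u)=\Phi_k(u-k\tau e_m)$ when $|u_m-k\tau|\le H$. Continue it by translations below the first layer and above the last. Between layers $k$ and $k+1$ we must insert pleats with total displacement
$$c_{k+1}^--c_k^+-\tau e_m=w'+(w_m-\tau)e_m+h,$$
where $w'\in\mathbb R^{m-1}$, $w_m\in\mathbb R$ and $h\in\mathbb R^p$ do not depend on $\tau$. Write $h=h_1+h_2$ with both terms nonzero, taking $h_1=h_2=h/2$ when $h\neq0$. Two pleats suffice.

The first has $\lambda=\|e_m-w'\|$, normal $(e_m-w')/\lambda$ and displacement $w'-e_m+h_1$. As $\lambda>0$, (5) holds for a width independent of $\tau$. Its slab meets the strip in a bounded set, which we place just after layer $k$.

The second has normal $e_m$, $\lambda=\tau-w_m-1$ and offset $h_2$. We give it width $\tau-O(1)$ in the remaining gap. Then $b-a-\lambda$ stays bounded, so (5) holds for large $\tau$.

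The two displacements add up to the required one, and a single $\tau$ works for all layers of all arrays. This proves a) and b). By a) and b), the height of $h$ equals the height of the first target in layer $k+1$ minus that of the last target in layer $k$. This gives c), and completes the induction.

**Injectivity.** The slabs are disjoint, and each crosses every line $\{u'\}\times\mathbb R$ of the strip. As $B'$ is connected, they occur in the same order on all these lines.

Under c), the height of $\Phi$ is constant between consecutive slabs and increases strictly with $\nu\cdot u$ across each slab. Two points with the same height therefore lie either in one region between slabs (or beyond the first or last), or on one hyperplane $\nu\cdot u=\text{const}$ of a slab. On either kind of set, $\Phi$ is a translation. Hence $\Phi$ is injective, and it embeds the compact box $B$. □
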